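\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\transp}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathcal T}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{cpf}
{\begin{trivlist} \item[] {\em Proof of claim. }}
{$\hfill\diamond$ \end{trivlist}}

\begin{document}

\title{Fixed-rank sparse PCA without hyperplane arrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse PCA asks for principal components that involve only a few features.
Del Pia proved that it can be solved exactly in polynomial time when the
covariance matrix has fixed rank.
We give a short, self-contained proof of this theorem, with bounds at least as
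good as the original ones for all values of the parameters.
Each candidate support is read off from the solution of one small linear
system, and the only geometric fact needed is that a nonempty polyhedron
containing no line has a vertex.
Degenerate inputs need no separate treatment.
The same idea, together with an exchange argument, proves Del Pia's theorem on
components with disjoint supports.
\end{abstract}

\emph{Key words:} principal component analysis; sparsity; fixed rank;
polynomial-time algorithm; vertices of polyhedra

\section{Introduction}

\emph{Principal component analysis} summarizes data with $n$ features by the
$d$ orthogonal directions that carry the most variance.
If $K$ is the $n \times n$ positive semidefinite \emph{covariance matrix} of
the data, these directions are the columns of a maximizer of
\begin{align}
\label{pca}
\tag{PCA}
\max_{X \in \R^{n \times d}, \ X^\transp X = I_d} \ \trace(X^\transp K X).
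\end{align}
By Fan's maximum principle \cite{Fan49}, the optimal value of \ref{pca} is the
sum of the $d$ largest eigenvalues of $K$, and it is attained by corresponding
orthonormal eigenvectors.

Throughout the paper, $r$ is the rank of $K$, and we exclude the trivial case
$r=0$. We write
$$
[n] := \{1,\dots,n\}, \qquad q := (r^2+r)/2, \qquad d' := \min\{d,r\}.
$$

\subsection{Sparse PCA}

Components are easier to interpret when they depend on few features.
Let $\supp(X)$ be the set of indices of the nonzero rows of $X$.
For integers $1 \le d \le s < n$, \emph{sparse principal component analysis}
is the problem
\begin{align}
\label{spca}
\tag{SPCA}
\max_{\substack{X \in \R^{n \times d} \\ X^\transp X = I_d, \ |\supp(X)| \le s}}
\ \trace(X^\transp K X).
\end{align}
(For $d > s$ there is no feasible solution.)
An \emph{optimal support} is a set of $s$ indices that contains the support of
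some optimal solution.
Once such a set is known, what remains is an instance of \ref{pca}.

Problem \ref{spca} is NP-hard already for $d=1$ \cite{Mag17}.
In that case, Asteris, Papailiopoulos, and Karystinos \cite{APK14} showed that
$O(n^r)$ candidate supports suffice.
Del Pia \cite[Theorem~1]{DP} then treated every $d$.
His algorithm constructs $O(n^{2d'q})$ candidate supports and runs in time
\begin{align}
\label{eq old 1}
O\big(n^{2d'q}(d'nr^2 + n \log n)\big).
\end{align}
Recently, Han, Li, and Li \cite{HLL26} obtained a simpler derivation, with
$O(n^q)$ candidates, from their theory of convex maximization over comonotone
sets.
Polynomial solvability can also be deduced from Onn's theorem on convex matroid
optimization \cite{Onn03}.
These three approaches to general $d$ all work with hyperplane arrangements or,
dually, with zonotopes.
We prove the following statement directly.

\begin{theorem}
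\label{th spca}
Problem \ref{spca} can be solved in time $O(r^2 n^{q+2})$, by an algorithm
that examines at most $2n^{q+1}$ candidate supports, one of which is optimal.
\end{theorem}

Since $q+1 \le 2d'q$, Theorem~\ref{th spca} implies both the candidate count
and the running time \eqref{eq old 1} of \cite{DP}, for all $d$ and $r$.
Sections~\ref{sec lemma} and~\ref{sec spca} contain the whole proof.
A small refinement, given in Section~\ref{sec lines}, lowers the count to
$5n^q$, which matches the order obtained in \cite{HLL26}.

\subsection{Sparse PCA with disjoint supports}

In a second model \cite{APKD15}, each component selects its own features, and
no feature may be selected twice.
For positive integers $d,s < n$, the problem is
\begin{align}
\label{ds}
\tag{SPCA-DS}
\max \ \sum_{i=1}^d x_i^\transp K x_i,
\end{align}
where $x_1,\dots,x_d$ range over unit vectors in $\R^n$ whose supports are
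pairwise disjoint and have cardinality at most $s$.
Here an \emph{optimal support} consists of pairwise disjoint sets
$S_1,\dots,S_d \subseteq [n]$ of cardinality at most $s$ such that some optimal
solution has $\supp(x_i) \subseteq S_i$ for all $i$.

Del Pia \cite[Theorem~2]{DP} solves \ref{ds} with $O((dn)^{d^2q})$ candidate
supports, in time
\begin{align}
\label{eq old 2}
O\big((dn)^{d^2q}(dnr^2 + d^3n^5\log n)\big).
\end{align}
His algorithm computes a maximum-profit circulation for each cell of an
arrangement.
Our second proof uses neither arrangements nor circulations.

\begin{theorem}
\label{th ds}
Let $N := (5n^q)^{d(d+1)/2}$.
Problem \ref{ds} can be solved in time $O(N(dnr^2 + d^2n) + n^3)$, by an
algorithm that examines at most $N$ candidate supports, one of which is
optimal.
\end{theorem}

We have $d(d+1)/2 \le d^2$ for all $d$, and $5^{d(d+1)/2} \le d^{d^2}$ for
$d \ge 5$.
Hence $N = O((dn)^{d^2q})$, and Theorem~\ref{th ds} implies both the candidate
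count and the running time \eqref{eq old 2} of \cite{DP}.
It does not reach the count $O((n(d+1)^2)^{d(q+1)-1})$ of \cite{HLL26}, whose
exponent is linear in $d$.
We prove Theorem~\ref{th ds} in Section~\ref{sec ds}.

\subsection{Techniques}

Our starting point is taken from earlier work.
Some optimal support of \ref{spca} consists of the $s$ largest coordinates of a
vector that is unknown, but lies in a known space of small dimension.
For $d=1$ this is the auxiliary unit vector technique used in \cite{APK14}.
The extension to several components, and the linearization by products of two
coordinates, are from \cite{DP}.
We reprove what we need in a few lines.
An exponent independent of $d$ appears in \cite{HLL26}, where the count is
reduced by lifting the parameter space.
Adding the all-ones vector to our space serves the same purpose.

The real work is to list the sets of largest coordinates, and this is the step
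that we replace.
In \cite{DP} it is done by the algorithm of Edelsbrunner, O'Rourke, and Seidel
\cite{EOS86} for constructing arrangements.
One can instead solve linear systems to find the points where several
coordinates are tied, as in \cite{APK14}.
One must then decide how to split the tied indices, and on degenerate inputs
there can be as many as $n$ of them.
The usual remedy is symbolic perturbation \cite{EM90,HOR99}.

We avoid the question by giving each index its own threshold.
A vector $v$ represents a set $T$ if
$$
v_j \ge j \ \text{ for } j \in T,
\qquad
v_j \le j-1 \ \text{ for } j \notin T.
$$
The thresholds increase with $j$, so equal coordinates are split according to
their indices.
The inequalities are closed and leave a gap, so even a vertex of the polyhedron
that they define determines $T$, no matter how many of them are tight there.
Separating with a gap, and recovering a separator from its tight constraints,
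are familiar from support vector machines \cite{CV95}.
The ingredient that we have not seen elsewhere is placing the $j$th gap between
$j-1$ and $j$.

For \ref{ds} we recover a partition from one separating set for each pair of
parts.
Hwang, Onn, and Rothblum \cite{HOR99} used this device for shaped partition
problems; see also \cite{AO99}.

\subsection{Computational model}

We measure time as in \cite{DP}.
Arithmetic operations and comparisons have unit cost, and an eigenvalue or
Cholesky decomposition of a positive semidefinite matrix of order $k$ costs
$O(k^3)$.
The constants hidden in our own bounds do not depend on $n$, $r$, $d$, or $s$.

\section{A lemma on top sets}
\label{sec lemma}

A vector $w \in \R^n$ defines a total order on $[n]$, in which $j$
\emph{precedes} $j'$ if $w_j > w_{j'}$, or if $w_j = w_{j'}$ and $j < j'$.
A \emph{top set} of $w$ is a nonempty initial segment of this order.
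We denote the all-ones vector by $\one$, and for $v \in \R^n$ we let
$$
T(v) := \{j \in [n] : v_j \ge j\}.
$$

Recall that a nonempty polyhedron in an $m$-dimensional space, if it contains
no line, has a \emph{vertex}: a point at which $m$ linearly independent
defining inequalities are tight.
Indeed, take a point of the polyhedron with as many tight inequalities as
possible.
If these had rank less than $m$, they would stay tight along a line through the
point, and one more would become tight where that line leaves the polyhedron.

\begin{lemma}
\label{lem vertex}
Let $V \subseteq \R^n$ be a linear space of dimension $m$, given by a basis,
with $\one \in V$.
In time $O(n^{m+1})$ one can build a list of at most $2n^m$ sets that includes
every top set of every $w \in V$.
\end{lemma}

\begin{proof}
For each $B \subseteq [n]$ with $|B| = m$, and each choice of numbers
$b_j \in \{j-1,j\}$ for $j \in B$, consider the linear system
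\begin{align}
\label{eq system}
v \in V, \qquad v_j = b_j \quad \forall j \in B.
\end{align}
If it has a unique solution $v$, put $T(v)$ in the list.
There are $2^m \binom nm \le 2^m n^m/m! \le 2n^m$ systems, and Gaussian
elimination handles each of them in time $O(m^2n)$.
As $2^m m^2/m!$ is bounded, the total time is $O(n^{m+1})$.

Now let $T$ be a top set of some $w \in V$, and let $\ell$ be its last element
in the order defined by $w$.
Every point $v$ of the polyhedron
$$
P_T := \{v \in V : v_j \ge j \ \ \forall j \in T, \quad
v_j \le j-1 \ \ \forall j \notin T\}
$$
satisfies $T(v) = T$.
For all large $\lambda$, this polyhedron contains the point
\begin{align}
\label{eq point}
v = \ell \one + \lambda (w - w_\ell \one).
\end{align}
To see this, fix $j \in [n]$.
If $w_j > w_\ell$, then $j \in T$ and $v_j \to +\infty$ as $\lambda$ grows.
If $w_j < w_\ell$, then $j \notin T$ and $v_j \to -\infty$.
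If $w_j = w_\ell$, then $v_j = \ell$, and we have $\ell \ge j$ when $j \in T$
and $\ell \le j-1$ when $j \notin T$.

So $P_T$ is nonempty.
It contains no line, because each coordinate is bounded on one side.
It therefore has a vertex $v^*$, which is the unique solution of one of the
systems \eqref{eq system}.
Hence $T = T(v^*)$ is in the list.
\end{proof}

\section{Proof of Theorem~\ref{th spca}}
\label{sec spca}

Factor $K = RR^\transp$ with $R \in \R^{n \times r}$.
Write $R_j$ for row $j$ of $R$, and $R_S$ for the submatrix formed by the rows
in $S$.
Let $V \subseteq \R^n$ be the span of $\one$ and of the $q$ vectors
$$
(R_{ja}R_{jb})_{j \in [n]}, \qquad 1 \le a \le b \le r.
$$
Then $\dim V \le q+1$, and expanding the square shows that
\begin{align}
\label{eq squares}
\big((R_j y)^2\big)_{j \in [n]} \in V \qquad \forall y \in \R^r.
\end{align}

For $S \subseteq [n]$ with $|S| \ge d$, let $f_d(S)$ be the optimal value of
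\ref{pca} for the principal submatrix $R_S R_S^\transp$ of $K$.
This is the largest value of $\trace(X^\transp K X)$ subject to
$X^\transp X = I_d$ and $\supp(X) \subseteq S$.
The optimal supports of \ref{spca} are thus the maximizers of $f_d$ among the
sets of cardinality $s$.

\begin{claim}
\label{claim value}
The number $f_d(S)$ is the sum of the $d'$ largest eigenvalues of the
$r \times r$ matrix $R_S^\transp R_S$, and
\begin{align}
\label{eq value}
f_d(S) = \max_{Y \in \R^{r \times d'}, \ Y^\transp Y = I_{d'}} \
\sum_{j \in S} \norm{R_j Y}^2.
\end{align}
\end{claim}

\begin{cpf}
By Fan's principle, $f_d(S)$ is the sum of the $d$ largest eigenvalues of
$R_S R_S^\transp$.
The positive semidefinite matrices $R_S R_S^\transp$ and $R_S^\transp R_S$ have
the same nonzero eigenvalues, counted with multiplicity, and there are at most
$r$ of them.
This gives the first assertion.
The second is Fan's principle for $R_S^\transp R_S$, because
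$\trace(Y^\transp R_S^\transp R_S Y) = \sum_{j \in S} \norm{R_j Y}^2$.
\end{cpf}

\begin{claim}
\label{claim top}
Some optimal support of \ref{spca} is a top set of a vector in $V$.
\end{claim}

\begin{cpf}
Take an optimal support $S$ and a matrix $Y$ that attains the maximum in
\eqref{eq value}.
Set $w_j := \norm{R_j Y}^2$ for $j \in [n]$.
Summing \eqref{eq squares} over the columns of $Y$ gives $w \in V$.
The top set $T$ of $w$ of cardinality $s$ satisfies
$$
f_d(T) \ \ge \ \sum_{j \in T} w_j \ \ge \ \sum_{j \in S} w_j \ = \ f_d(S),
$$
so $T$ is an optimal support too.
\end{cpf}

The algorithm builds the list of Lemma~\ref{lem vertex} for $V$, and selects a
set of largest $f_d$ among the listed sets of cardinality $s$.
By Claim~\ref{claim top}, this set is an optimal support.
The algorithm solves \ref{pca} on the corresponding submatrix of $K$, and pads
the solution with zero rows.

It remains to add up the costs.
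Computing $R$ takes time $O(n^3)$, and extracting a basis of $V$ takes time
$O(n^2r^2)$.
The list has at most $2n^{q+1}$ members and is built in time $O(n^{q+2})$.
By Claim~\ref{claim value}, each evaluation of $f_d$ takes time
$O(sr^2 + r^3) = O(nr^2)$.
The final instance of \ref{pca} takes time $O(n^3)$.
Since $q \ge 1$, the total is $O(r^2 n^{q+2})$.
\qed

\section{A shorter list}
\label{sec lines}

To obtain the exponent in \eqref{eq old 2} for all $d$ and $r$, we save one
factor of $n$ in Lemma~\ref{lem vertex}.
The point \eqref{eq point} shows that $P_T$ is unbounded unless $w$ is
constant, so we can use an unbounded edge in place of a vertex.

\begin{lemma}
\label{lem edge}
For $V$ as in Lemma~\ref{lem vertex}, in time $O(n^2 + n^m)$ one can build a
list of at most $n + 4n^{m-1}$ sets that includes every top set of every
$w \in V$.
\end{lemma}

\begin{proof}
First list $[1],\dots,[n]$, which are the top sets of the constant vectors.
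Then go through the systems \eqref{eq system} with $|B| = m-1$, of which there
are at most $2n^{m-1}$.
Whenever the solution set is a line $\{z + \mu u : \mu \in \R\}$, list the
eventual values of $T(z + \mu u)$ as $\mu \to +\infty$ and as
$\mu \to -\infty$.
The first is $\{j : u_j > 0\} \cup \{j : u_j = 0, \ z_j \ge j\}$, and the
second is obtained by replacing $u$ with $-u$.
The time is estimated as in Lemma~\ref{lem vertex}.

Let $T$ be a top set of a nonconstant $w \in V$, with last element $\ell$, and
choose $h$ with $w_h \ne w_\ell$.
For every large integer $\lambda$, the slice of $P_T$ cut out by the equation
$v_h = \ell + \lambda(w_h - w_\ell)$ contains the point \eqref{eq point}.
The slice lies in an affine space of dimension $m-1$ and contains no line, so
it has a vertex.
This vertex is the unique solution of the slicing equation together with a
system \eqref{eq system} with $|B| = m-1$.
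That system alone therefore defines a line.
There are finitely many systems, so the same line $L$ occurs for infinitely
many $\lambda$.
Then $L \cap P_T$ is convex and unbounded, and thus contains a half-line.
On this half-line $T(v) = T$, so $T$ is in the list.
\end{proof}

For the space $V$ of Section~\ref{sec spca}, Lemma~\ref{lem edge} produces in
time $O(n^{q+1})$ a list $\T$ with $|\T| \le 5n^q$.
With this list, the algorithm of Section~\ref{sec spca} solves \ref{spca} in
time $O(r^2n^{q+1} + n^3)$.

\section{Proof of Theorem~\ref{th ds}}
\label{sec ds}

We keep $R$, $V$, and $\T$ as above.
Call a partition $(S_1,\dots,S_{d+1})$ of $[n]$ \emph{admissible} if
$1 \le |S_i| \le s$ for all $i \in [d]$.
The part $S_{d+1}$ collects the unused features and may be empty.
The \emph{value} of the partition is $\sum_{i=1}^d f_1(S_i)$.

The supports of a feasible solution of \ref{ds} determine an admissible
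partition whose value is at least the objective value of the solution.
Conversely, the value of an admissible partition is achieved by leading unit
eigenvectors of the matrices $R_{S_i}R_{S_i}^\transp$, padded with zeros.
So it is enough to find an admissible partition of maximum value.

\begin{claim}
\label{claim pairs}
There are an admissible partition of maximum value and sets $T_{ik} \in \T$,
for $1 \le i < k \le d+1$, such that $S_i \subseteq T_{ik}$ and
$S_k \cap T_{ik} = \emptyset$.
\end{claim}

\begin{cpf}
Let $(S^*_1,\dots,S^*_{d+1})$ be an admissible partition of maximum value.
By Claim~\ref{claim value} for one component, there are unit vectors
$y_1,\dots,y_d \in \R^r$ with $f_1(S^*_i) = \sum_{j \in S^*_i} (R_j y_i)^2$.
Set $w^i := ((R_j y_i)^2)_{j \in [n]}$ for $i \in [d]$, and $w^{d+1} := 0$.
These vectors lie in $V$ by \eqref{eq squares}.
Choose an admissible partition $(S_1,\dots,S_{d+1})$ that lexicographically
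maximizes the pair
\begin{align}
\label{eq pair}
\bigg( \sum_{i=1}^{d+1} \sum_{j \in S_i} w^i_j, \ \
\sum_{i=1}^{d+1} \sum_{j \in S_i} i \cdot j \bigg).
\end{align}
By \eqref{eq value}, the first entry never exceeds the value of the partition,
and for $(S^*_1,\dots,S^*_{d+1})$ it equals the maximum value.
Hence the chosen partition has maximum value as well.

Fix $i < k$ and let $w := w^i - w^k \in V$.
Exchanging $j \in S_i$ with $j' \in S_k$ keeps the partition admissible, and it
changes \eqref{eq pair} by
$$
\big(w_{j'} - w_j, \ (k-i)(j-j')\big).
$$
This change is not lexicographically positive, so either $w_j > w_{j'}$, or
$w_j = w_{j'}$ and $j < j'$.
In the order defined by $w$, every element of $S_i$ thus precedes every element
of $S_k$.
Let $T_{ik}$ be the smallest top set of $w$ that contains $S_i$.
It is disjoint from $S_k$, and it belongs to $\T$ by Lemma~\ref{lem edge}.
\end{cpf}

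The sets in Claim~\ref{claim pairs} determine the partition, since
\begin{align}
\label{eq recover}
S_i = \Big(\bigcap_{k > i} T_{ik}\Big) \setminus
\Big(\bigcup_{k < i} T_{ki}\Big) \qquad \forall i \in [d].
\end{align}
Indeed, $S_i$ is contained in the right-hand side, while an element of another
part $S_k$ is excluded by $T_{ik}$ if $k > i$, and by $T_{ki}$ if $k < i$.

The algorithm tries all $|\T|^{d(d+1)/2} \le N$ ways of choosing the sets
$T_{ik}$ from $\T$.
For each choice, formula \eqref{eq recover} defines pairwise disjoint sets
$S_1,\dots,S_d$.
If each of them has between $1$ and $s$ elements, they determine an admissible
partition, and the algorithm computes its value.
By Claim~\ref{claim pairs}, the best partition found has maximum value.
The algorithm returns the corresponding padded eigenvectors.

Computing $R$, a basis of $V$, and $\T$ takes time
$O(n^3 + n^2r^2 + n^{q+1})$.
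For each choice of the sets $T_{ik}$, forming \eqref{eq recover} takes time
$O(d^2n)$, and computing the value takes time $O(dnr^2)$ by
Claim~\ref{claim value}.
The final eigenvectors take time $O(n^3)$, because the parts are disjoint.
Since $N \ge n^q \ge n$, the total is $O(N(dnr^2 + d^2n) + n^3)$.
\qed

\end{document}
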